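# GRCD: TRAINING VARIATIONAL QUANTUM CIRCUITS WITH SPARSE GRADIENTS AT THE SHOT COST OF ONE GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-shot guarantees for variational quantum circuits usually pay for the number of parameters $d$ at every optimizer step. This includes the guarantee of SGIQ, which is designed for gradients that keep a fraction $\rho$ of their energy on $k$ coordinates. We show that under this sparsity the dimension need only be paid for once. Our algorithm, **G**rowing-**R**adius **C**oordinate **D**escent (GRCD), returns a point with gradient norm at most $\varepsilon$ and loss no larger than the initial loss. For fixed sparsity and smoothness it uses $\widetilde O(d\varepsilon^{-2}+\varepsilon^{-5})$ shots. The SGIQ bound is of order $d^3\varepsilon^{-6}$ at a fixed per-step budget, and at least $d^{3/2}\varepsilon^{-5}$ after tuning. GRCD has no accuracy floor and needs neither predictable selection nor a gap between coordinates. For losses affine in the circuit outputs and fixed $\rho\le 1/2$, we prove that the optimal shot count in high dimension is $\widetilde\Theta(dk/\varepsilon^2)$. This is what the parameter-shift rule spends on a single gradient at coordinatewise accuracy $\varepsilon/\sqrt k$. For the mean squared error, our upper and lower bounds differ by $\sqrt k$ and logarithms.

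## 1 INTRODUCTION

The cost of training a variational quantum circuit (VQC) is dominated by measurements. The parameter-shift rule (PSR) is unbiased but treats the $d$ parameters one at a time. Simultaneous perturbation (SPSA) treats them together, but a small perturbation amplifies shot noise and a large one creates bias.

SGIQ (Anonymous, 2026) combines the two for circuits whose gradient energy concentrates on $k\ll d$ coordinates. Its convergence theorem does not improve as the concentration grows: the variance and bias terms scale with $d-k$. Under finite shots, its bound on the squared gradient norm either stalls at a floor or decays as $T^{-1/3}$ in the number of steps.

We therefore ask: *if the gradient is concentrated, must every step pay for all $d$ parameters?* It need not, even when the important coordinates are unknown and change during training.

GRCD probes the loss with Gaussian perturbations of Euclidean length about $R$. For $R\ge1$, a gradient probe costs about $d/R^2$ shots. The algorithm adds a perturbation of the same size to its output, so by concentration the smoothed gradient it measures is close to the true gradient at the point it returns. Starting with a large $R$ could destroy the initialization. Under sparsity, however, a greedy coordinate step of length $s$ gains enough to pay for a displacement of order $s\sqrt{\rho/k}$ in any direction. The radius can thus grow while the loss falls, and the dimension-dependent costs sum to little more than those of the first steps.

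Existing finite-shot bounds multiply the dimension by a higher power of $1/\varepsilon$. Standard nonconvex SGD analysis gives $O(d^2\varepsilon^{-4})$ shots for PSR and for the random coordinate descent of Ding et al. (2024). Qin (2026) obtains $\mathrm{poly}(d)\,\varepsilon^{-5}$ for SPSA. Coyle et al. (2026) find that changing the number of random directions does not reduce their total shot bound. Nguyen et al. (2026) state $O(\max\{d\varepsilon^{-2},\sqrt d\,\varepsilon^{-3}\})$ circuit evaluations. That bound absorbs a Lipschitz constant for difference quotients of exact expectation values, which they bound by $O(d^2)$, so it is not a shot count. Ai et al. (2026) find the optimal cost of one certified gate update, and their training bound pays for all gates at each update.

Classical sparse-gradient methods work with other oracles. Qiu & Tong (2024) use the same notion of sparsity with exact values. Balasubramanian & Ghadimi (2018) use pairs of evaluations that share their noise. The guarantee of Cai et al. (2022) has a noise floor.

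Our contributions are three. First, for affine and squared losses we prove a convergence theorem whose only term polynomial in $d$ is $d(k/\rho)^{3/2}\varepsilon^{-2}$ (Theorem 1). Second, for affine losses we obtain $dk\rho^{-2}\varepsilon^{-2}$ (Theorem 2). Third, we prove that $\Omega(dk\rho^{-1}\varepsilon^{-2})$ shots are necessary (Theorem 3).

## 2 PRELIMINARIES

**Queries.** The objective $J:\mathbb R^d\to[-1,1]$ is a trigonometric polynomial of degree at most $q\in\{1,2\}$ in each variable. A *query* at $\theta$ returns a fresh random number in $[-1,1]$ with mean $J(\theta)$. When each parameter enters one Pauli rotation, this covers two cases after rescaling the loss.

- *Affine losses* ($q=1$), such as energies. A query is one shot per measurement group.
- *Mean squared error with a fixed affine readout* ($q=2$), the finite-shot setting of SGIQ. Draw an example with target $y$, form two independent single-shot predictions $\hat y,\hat y'$, and return $(\hat y-y)(\hat y'-y)$, as in Sweke et al. (2020). A query is two shots per measurement group, and it includes the data-sampling noise.

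Let $\theta_0$ be the initial point, $J_0=J(\theta_0)$ and $\Delta=J_0-\min J\le2$. Let $G\ge1$ be a known bound on $\sup\|\nabla J\|_2$. If $\nabla J$ is $L_g$-Lipschitz, as SGIQ assumes, then $G=\max\{1,2\sqrt{L_g}\}$ works.

**Shift rule.** A trigonometric polynomial $f$ of degree at most $q$ satisfies

$$f'(t)=\sum_{i=1}^{2q}a_if(t+t_i),\qquad t_i=\frac{(2i-1)\pi}{2q},\qquad a_i=\frac{(-1)^{i+1}}{4q\sin^2(t_i/2)},\qquad \sum_i|a_i|=q \tag{1}$$

(Riesz, 1914; Wierichs et al., 2022). Sample $i$ with probability $|a_i|/q$, once for each derivative taken. Then one query gives an unbiased estimate, bounded by $q^n$, of any partial derivative of $J$ of order $n$. These derivatives are therefore bounded by $q^n$, and we may assume $G\le q\sqrt d$. Eq. 1 also shows that each $\partial_jJ$ is $qG$-Lipschitz.

**Smoothing.** For $Z\sim N(0,I_d)$ and $M\ge0$, define $F$ as follows. It satisfies the heat equation:

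$$F(x,M)=\mathbb E\,J\big(x+\sqrt{M/d}\,Z\big),\qquad \partial_MF=\frac1{2d}\sum_j\partial_j^2F. \tag{2}$$

We call $R=\sqrt M$ the radius, and $\nabla F$ is the gradient in $x$. We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): for $L$-Lipschitz $f$ and $t>0$,

$$\Pr\big(f(Z)-\mathbb Ef(Z)\ge t\big)\le e^{-t^2/(2L^2)}. \tag{3}$$

## 3 GRADIENT-ENERGY SPARSITY BELOW THE INITIAL LOSS

Let $\|g\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $g$ in absolute value.

**Definition 1** (Qiu & Tong, 2024; Anonymous, 2026). *A vector $g$ is $(k,\rho)$-sparse if $\|g\|_{(k)}^2\ge\rho\|g\|_2^2$.*

Fix $\varepsilon\in(0,1]$ and let $\Omega=\{\theta:J(\theta)\le J_0\}$.

**Assumption 1** (Sparsity below the initial loss). *The gradient $\nabla J(\theta)$ is $(k,\rho)$-sparse at every $\theta\in\Omega$ with $\|\nabla J(\theta)\|_2>\varepsilon$.*

The important coordinates may depend on $\theta$. The assumption holds, for example, if the gradient energy outside $k$ coordinates is always at most $(1-\rho)\varepsilon^2$. The causal-cone, commutation and response-decay arguments of the SGIQ paper give bounds of this form.

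Write $K=k/\rho$ and $\delta=\varepsilon/\sqrt K$. On $\Omega$, Assumption 1 gives

$$\|\nabla J\|_2\le\max\{\varepsilon,\ \rho^{-1/2}\|\nabla J\|_{(k)}\}\le\sqrt K\max\{\delta,\ \|\nabla J\|_\infty\}. \tag{4}$$

**Definition 2.** *A point $\theta$ is an $\varepsilon$-solution if $J(\theta)\le J_0$ and $\|\nabla J(\theta)\|_2\le\varepsilon$.*

The first condition is an addition to the stationarity that SGIQ guarantees. Without it, an optimizer could obtain a small gradient by abandoning a good initialization for a plateau.

## 4 GRCD

For a failure probability $\beta\le1/2$, let $\ell=C_0\log(2d/(\delta\beta))$, where $C_0$ is a sufficiently large absolute constant. The notation $\widetilde O$ hides powers of $\ell$. Set

$$M_*=\frac{d\,\delta^2}{2^{11}q^2G^2\ell},\qquad R_*=\begin{cases}\sqrt{M_*},&M_*\ge1,\\0,&M_*<1,\end{cases}\qquad D(M)=\Big\lceil\frac d{\max\{1,M\}}\Big\rceil .$$

### 4.1 Gradient estimator

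**Lemma 1** (Keeping the perturbation). *For fixed $x$ and $M\le M_*$, with probability at least $1-2de^{-\ell}$,*

$$\big\|\nabla J\big(x+\sqrt{M/d}\,Z\big)-\nabla F(x,M)\big\|_\infty\le\delta/32 .$$

A random variable $X$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Lemma 2** (Probes). *Let $H$ be a trigonometric polynomial of degree at most $q$ in each variable. Suppose that at any point one query gives an unbiased estimate of $H$ bounded by $b$. Let $(x(u),M(u))$, $u\in[0,1]$, be a segment with $M(u)\ge M$. Then $D(M)$ queries give a random vector, called a probe, with mean*

$$\int_0^1\mathbb E\,\nabla H\big(x(u)+\sqrt{M(u)/d}\,Z\big)\,du ,$$

*each of whose coordinates has variance proxy $4q^2b^2$.*

We probe $H=J$ at single points. Between consecutive iterates, with $M_t=R_t^2$, we probe

$$H_t=\langle x_t-x_{t-1},\nabla J\rangle+\frac{M_t-M_{t-1}}{2d}\sum_i\partial_i^2J$$

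along the segment from $(x_{t-1},M_{t-1})$ to $(x_t,M_t)$. By Eq. 2 this probe has mean $\nabla F(x_t,M_t)-\nabla F(x_{t-1},M_{t-1})$.

---

**Algorithm 1** GRCD

**Require:** $x_0$ and $R_0\le R_*$. Set $s=\delta/(64q^3)$, $p=\lceil1/\delta\rceil$, $n_0=\lceil2^{14}q^2\ell/\delta^2\rceil$ and $n_1=\lceil16\ell/\delta\rceil$.

For $t=0,1,\dots,\lceil4/(s\delta)\rceil$:

1. If $p$ divides $t$, let $v_t$ be the average of $n_0$ probes of $J$ at $(x_t,M_t)$. Otherwise let $v_t$ be $v_{t-1}$ plus the average of $n_1$ probes of $H_t$.
2. If $\|v_t\|_\infty\le7\delta/8$, **return** $x_t+R_tZ/\sqrt d$ with a fresh $Z$.
3. Choose $j$ maximizing $|v_{t,j}|$ and set $x_{t+1}=x_t-s\,\mathrm{sign}(v_{t,j})e_j$.
4. Set $R_{t+1}=\min\big\{R_*,\ R_t+s/(8\max\{\sqrt K,R_t\})\big\}$.

---

Several ingredients are known. The probes use smoothing estimators (Flaxman et al., 2005; Nesterov & Spokoiny, 2017). Line 1 adapts the Hessian-based recursion of Arjevani et al. (2020), and line 3 is the Gauss–Southwell rule. The new element is the growing radius in line 4, together with the proof that sparsity pays for it.

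### 4.2 Theoretical guarantees

**Theorem 1** (Convergence of GRCD). *Under Assumption 1, with probability at least $1-\beta$, Algorithm 1 started at $(\theta_0,0)$ returns an $\varepsilon$-solution after*

$$O\left(\ell^2K^{3/2}\left[\frac d{\varepsilon^2}+\frac{\Delta}{\varepsilon^3}\min\Big\{d,\frac{G^2K}{\varepsilon^2}\Big\}\right]\right) \tag{5}$$

*queries.*

One factor $\sqrt K$ in the first term is spent while $R_t\le\sqrt K$. For affine losses this phase can be replaced. A bound on the gradient at the perturbed point forces most coordinates to have small curvature. A heavy coordinate therefore either allows a long step, or has unusual curvature and can be located cheaply. Algorithm 2 in Appendix B uses this dichotomy. Allocating shots by expected gain goes back to Kübler et al. (2020), and Ai et al. (2026) adapt the precision to each gate's curvature.

**Theorem 2** (Affine losses). *Let $q=1$. Under Assumption 1, there is an algorithm that, with probability at least $1-\beta$, returns an $\varepsilon$-solution after*

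$$O\left(\ell^7\left[\frac{dk}{\rho^2\varepsilon^2}+\frac{G^2K^4}{\varepsilon^5}\right]\right) \tag{6}$$

*queries.*

The next result concerns algorithms that learn about the circuit only by choosing parameters adaptively and observing the readout.

**Theorem 3** (Lower bound). *There is an absolute constant $c>0$ such that the following holds for $\rho\le1/2$, $K\le cd$ and $\varepsilon\le c$. There is a family of circuits with $d$ Pauli rotations and a $\pm1$ readout of mean $E(\theta)$, for which both $J=E/2$ and $J=(E+1)^2/4$ satisfy Assumption 1 with $\theta_0=0$ and $G=1$. Fix either loss. Suppose an algorithm uses at most $N$ shots and, on every member of the family, returns with probability at least $3/4$ a point satisfying*

$$\|\nabla J(\hat\theta)\|_2\le\varepsilon,\qquad J(\hat\theta)\le J_0+\varepsilon/1000 .$$

*Then $N\ge c\,dk/(\rho\varepsilon^2)$.*

The condition on the loss is essential here, because $(\pi,\dots,\pi)$ is a stationary point of every member.

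### 4.3 Shot cost

**Corollary 1** (Optimal cost in high dimension). *Fix $\rho\le1/2$ and $\beta=1/4$. Let $\varepsilon$ be sufficiently small and $d\ge G^2k^3/\varepsilon^3$. Under Assumption 1, the worst-case number of queries needed to find an $\varepsilon$-solution is $\widetilde\Theta(dk/\varepsilon^2)$ for affine losses. For the mean squared error it lies between $\Omega(dk/\varepsilon^2)$ and $\widetilde O(dk^{3/2}/\varepsilon^2)$.*

Indeed, in this range the first terms of Eqs. 5 and 6 dominate, and Theorem 3 applies.

To compare with SGIQ, treat $k$, $\rho$ and the smoothness, noise and bias constants as fixed. With $m$ directions and $N_{\rm sh}$ shots per circuit, its Corollary 3 asks for at least order

$$\max\big\{\varepsilon^{-4},\ d^3(mN_{\rm sh})^{-2}\varepsilon^{-6}\big\}$$

steps to reach squared gradient norm $\varepsilon^2$. Each step costs at least $mN_{\rm sh}$ shots. The maximum is at least the geometric mean of its two terms, which gives the second row below.

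| Guarantee | Shots |
|---|---|
| SGIQ, fixed per-step budget | order $d^3\varepsilon^{-6}$ |
| SGIQ, any per-step budget | no better than $d^{3/2}\varepsilon^{-5}$ |
| SGD with PSR | $O(d^2\varepsilon^{-4})$ |
| Theorem 1 | $\widetilde O\big(d\varepsilon^{-2}+\min\{d\varepsilon^{-3},\varepsilon^{-5}\}\big)$ |
| Any method returning an $\varepsilon$-solution | $\Omega(d\varepsilon^{-2})$ |

The last two rows use Assumption 1. The first three bounds do not require it and do not improve under it.

## 5 CONCLUSION

Under gradient-energy sparsity, the dimension-dependent cost of a whole training run is of order $d/\varepsilon^2$ up to logarithms, and this is optimal. For affine losses the linear dependence on $k$ is optimal as well.

Three gaps remain: a factor $\sqrt k$ for the mean squared error, a factor $1/\rho$ for affine losses, and the additive terms, which we do not claim are optimal. Our bounds count shots rather than distinct circuit settings. The constants are large, and we report no experiments.

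## A PROOFS OF THE ESTIMATOR AND CONVERGENCE RESULTS

Throughout the appendices, $C$ denotes absolute constants that do not depend on $C_0$. Every union bound in Appendices A and B totals at most $\mathrm{poly}(d,1/\delta,\ell)\,e^{-\ell}$, since $1/\rho\le K\le\delta^{-2}$. Their sum is therefore at most $\beta$ once $C_0$ is large enough.

### A.1 Proof of Lemma 1

The map $z\mapsto\partial_jJ(x+\sqrt{M/d}\,z)$ has Gaussian mean $\partial_jF(x,M)$. Its squared Lipschitz constant is at most $q^2G^2M/d\le\delta^2/(2^{11}\ell)$. Apply Eq. 3 with $t=\delta/32$ to both signs and all $j$. □

### A.2 Proof of Lemma 2

For each query, draw a fresh uniform $u\in[0,1]$ and a fresh $Z$, and put $\sigma=\sqrt{M(u)/d}$.

If $M\le1$, spend one query on each $j$ and estimate $\partial_jH(x(u)+\sigma Z)$ by Eq. 1. The estimate is bounded by $qb$, so Hoeffding's lemma gives variance proxy $q^2b^2$.

If $M>1$, let $Y$ estimate $H(x(u)+\sigma Z)$ and put $X=YZ/\sigma$. Gaussian integration by parts gives the required mean. Moreover $|X_j|\le a|Z_j|$ with $a=b\sqrt{d/M}$. For an independent copy $X'$, Jensen's inequality, symmetry and convexity give

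$$\mathbb Ee^{\lambda(X_j-\mathbb EX_j)}\le\mathbb E\cosh\big(\lambda(X_j-X_j')\big)\le\mathbb E\cosh(2\lambda X_j)\le\mathbb E\cosh(2\lambda aZ_j)=e^{2\lambda^2a^2}.$$

The average of $D(M)\ge d/M$ copies has variance proxy $4b^2$. □

### A.3 Proof of Theorem 1

Theorem 1 is the case $(x_0,R_0)=(\theta_0,0)$ of the following statement.

**Proposition 1.** *Suppose $R_0\le R_*$ and $\Pr(x_0+R_0Z/\sqrt d\notin\Omega)\le e^{-\ell}$. Under Assumption 1, except with probability $\mathrm{poly}(d,1/\delta)e^{-\ell}$, Algorithm 1 returns an $\varepsilon$-solution after*

$$O\Big(\ell^2\Big[\frac{\kappa d}{\delta^2}+\frac\Delta{\delta^3}\min\Big\{d,\frac{G^2}{\delta^2}\Big\}\Big]\Big)$$

*queries. Here $\kappa=\sqrt K$ in general, and $\kappa=1$ if $R_0\ge\sqrt K$.*

**Step 1: tracking the smoothed gradient.** Line 4 gives

$$0\le M_{t+1}-M_t\le s/4+s^2/64\le s.$$

Sample one term of $H_t$ with probability proportional to its bound. This gives a one-query estimate of $H_t$ bounded by $qs+q^2s/2\le2q^2s$. By Lemma 2, a probe of $H_t$ has variance proxy $16q^6s^2=\delta^2/256$.

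Each coordinate of $v_t-\nabla F(x_t,M_t)$ is a sum of martingale differences: one from the last restart and at most $p-1\le1/\delta$ from increments. (Set the differences to zero once the algorithm stops.) Their conditional variance proxies sum to at most

$$\frac{4q^2}{n_0}+\frac{\delta}{256\,n_1}\le\frac{\delta^2}{2^{11}\ell}.$$

Hence, except with probability $2de^{-\ell}$ per step,

$$\|v_t-\nabla F(x_t,M_t)\|_\infty\le\delta/32. \tag{7}$$

**Step 2: a perturbed path.** The Gaussian $Z$ of line 2 is independent of the run. Interpolate $x_t$ and $R_t$ linearly in time, and define $\theta(\tau)=x(\tau)+R(\tau)Z/\sqrt d$. The output is the endpoint of this path. We may assume $\theta(0)\in\Omega$.

If $R_*>0$, then $d\ge2^{11}\ell$, and Eq. 3 gives $\|Z\|_2\le2\sqrt d$ except with probability $e^{-\ell}$. If $R_*=0$, the path does not involve $Z$. In both cases, during step $t$,

$$\dot\theta=-s\,\mathrm{sign}(v_{t,j})e_j+\zeta_t,\qquad\|\zeta_t\|_2\le\frac s{4\sqrt K}. \tag{8}$$

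Condition on the run and apply Lemma 1 at all times that are multiples of $1/d$. Two deterministic bounds complete the comparison with $v_t$.

- Each $\partial_iJ(\theta(\tau))$ changes at rate at most $qG\|\dot\theta\|_2\le2q^2\sqrt d\,s$. It therefore changes by at most $\delta/32$ between grid times.
- By Eq. 2, each $\partial_iF(x(\tau),R(\tau)^2)$ changes by at most $q^2s+q^3s/2\le\delta/32$ during a step.

Adding these two errors to those of Lemma 1 and Eq. 7 gives

$$\|\nabla J(\theta(\tau))-v_t\|_\infty\le\delta/8 \tag{9}$$

for all $\tau\in[t,t+1]$ if the algorithm moves at step $t$, and for $\tau=t$ if it stops.

**Step 3: the path descends.** Suppose the algorithm moves at step $t$, so that $\nu:=\|v_t\|_\infty>7\delta/8$. Whenever $\theta(\tau)\in\Omega$ during this step, Eqs. 4 and 9 give $\|\nabla J(\theta(\tau))\|_2\le\sqrt K(\nu+\delta/8)$. By Eq. 8,

$$\frac d{d\tau}J(\theta(\tau))\le-s\Big(\nu-\frac\delta8\Big)+\frac s4\Big(\nu+\frac\delta8\Big)\le-\frac{s\delta}2. \tag{10}$$

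The path cannot leave $\Omega$. Otherwise, take a time with $J>J_0$ and the last earlier time with $J=J_0$. The right derivative there is nonnegative, which contradicts Eq. 10.

So Eq. 10 holds along the whole path, and the algorithm stops at some step $T\le2\Delta/(s\delta)$. At that step $\theta(T)\in\Omega$, and $\|\nabla J(\theta(T))\|_\infty\le\delta$ by Eq. 9. By Eq. 4, $\theta(T)$ is an $\varepsilon$-solution.

**Step 4: cost.** The numbers $D_t=D(M_t)$ are nonincreasing and satisfy $D_t\le2d/\max\{1,R_t^2\}$. Charge each restart after the first to the $p$ steps before it. The total cost is at most

$$n_0d+\Big(n_1+\frac{n_0}p\Big)\sum_{t<T}D_t\le\frac{C\ell d}{\delta^2}+\frac{C\ell}\delta\sum_{t<T}D_t. \tag{11}$$

Steps with $R_t=R_*$ contribute at most $CT\min\{d,G^2\ell/\delta^2\}$ to the sum. At most one step has $R_t<R_*=R_{t+1}$, and it contributes at most $d$.

In every other step, $R_{t+1}-R_t=s/(8\max\{\sqrt K,R_t\})\le1$. These steps contribute at most

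$$\frac{64d}s\int_{R_0}^{\sqrt d}\frac{\max\{\sqrt K,R\}}{\max\{1,R^2\}}\,dR .$$

The integral is at most $2\sqrt K+1+\log d$, and at most $\log d$ if $R_0\ge\sqrt K$. Substituting into Eq. 11, with $T\le C\Delta/\delta^2$, proves the proposition. □

## B PROOF OF THEOREM 2

Here $q=1$. If $M_*<2K$, then $d\le CG^2K^2\ell/\varepsilon^2$, and Eq. 5 already implies Eq. 6. We therefore assume $M_*\ge2K$. The goal is to reach radius $\sqrt K$ cheaply and then apply Proposition 1 with $\kappa=1$.

### B.1 The algorithm

The state is $(x,M,P)$, where $P$ records how far $F(x,M)$ is known to lie below $J_0$. Write $R=\sqrt M$, $g_j=\partial_jF(x,M)$ and $h_j=\partial_j^2F(x,M)$. Since $q=1$,

$$F(x+\sigma e_j,M)=F(x,M)+g_j\sin\sigma+h_j(1-\cos\sigma),\qquad|\partial_MF|\le\tfrac12,\qquad|\partial_M^2F|\le\tfrac14. \tag{12}$$

Each of $g_j$, $h_j$ and $\partial_MF$ has a one-query unbiased estimate bounded by $1$. To *estimate within $\xi$* means to average $\lceil2\ell/\xi^2\rceil$ of these. By Hoeffding's inequality, the error exceeds $\xi$ with probability at most $2e^{-\ell}$.

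A *type* is a pair $\mu\le\gamma$ of powers of two in $[\delta/6,1]$. Its *gain* is $w=\mu^2/(24\gamma)$. There are at most $C\ell^2$ types. A *trial* of type $(\mu,\gamma)$ has three steps.

1. Draw $j$ uniformly from $\{1,\dots,d\}$ and compute an estimate $\hat h_j$ within $\gamma/4$.
2. Reject unless $3\gamma/4\le\max\{\mu,|\hat h_j|\}\le9\gamma/4$.
3. Compute an estimate $\hat g_j$ within $\mu/4$, and accept if $|\hat g_j|\ge3\mu/4$.

Let $B=C_1\ell^3dK/(\rho\varepsilon^2)$ for a large absolute constant $C_1$. A *scan* goes through the types in order of increasing gain and makes $\lceil2\ell\rceil$ attempts for each. An attempt runs independent trials and is cut off after $B\min\{1,w/P\}$ queries. The scan ends at the first acceptance, and *fails* if there is none.

---

**Algorithm 2** GRCD with curvature screening

1. Estimate every $\partial_jJ(\theta_0)$ within $\delta/4$. If all estimates have magnitude at most $3\delta/4$, **return** $\theta_0$. Otherwise obtain $x$ by moving a coordinate with a larger estimate by $\delta/2$ against its sign. Set $M=\delta^2/8$ and $P=\delta^2/16$.
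2. While $M<K$, do the following.
   - *Growth.* If $P\ge\delta R/4$, estimate $\partial_MF$ within $P/(16M)$. If the estimate is at most $3P/(16M)$, put $\alpha=\min\{1/2,P/M^2\}$ and replace $(M,P)$ by $((1+\alpha)M,(1-\alpha/2)P)$.
   - *Descent.* If no growth took place in this iteration, run a scan. If it fails, **return** $x+RZ/\sqrt d$. If it accepts $j$ with type $(\mu,\gamma)$, move $x_j$ by $\mu/(6\gamma)$ against the sign of $\hat g_j$, and add $w$ to $P$.
3. Run Algorithm 1 from $(x,R)$.

---

We analyze a version of lines 1 and 2 in which each estimate is clipped to within its tolerance of the true value. Section B.4 shows that this version always makes at most $\mathrm{poly}(d,1/\delta,\ell)$ estimates. It therefore agrees with the actual algorithm except with probability $\mathrm{poly}(d,1/\delta,\ell)e^{-\ell}$.

### B.2 Invariants

**Lemma 3.** *Throughout line 2, $F(x,M)\le J_0-P$, $\ \delta R/8\le P\le2$, and $M\le3K/2$.*

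*Proof.* The move in line 1 lowers $J$ by at least $\delta^2/4-\delta^2/8=\delta^2/8$. Smoothing raises the value by at most $M/2=\delta^2/16$. Also $P/R=\sqrt8\,\delta/16\ge\delta/8$. So the invariants hold initially.

In a growth step, $\partial_MF\le P/(4M)$ at the start, and $M$ increases by $\alpha M\le P/M$. By Eq. 12 the slope stays at most $P/(2M)$, so $F$ increases by at most $\alpha P/2$. The ratio $P/R$ was at least $\delta/4$, and it is multiplied by at least $(3/4)/\sqrt{3/2}>1/2$. The new $M$ is at most $3K/2$.

In a descent step, $|g_j|\ge\mu/2$, the estimated sign is correct, and $|h_j|\le5\gamma/2$. Put $\sigma=\mu/(6\gamma)\le1/6$. By Eq. 12, $F$ decreases by at least

$$0.99\,\frac{\mu\sigma}2-\frac{5\gamma\sigma^2}4\ge\frac{\mu^2}{24\gamma}=w .$$

Finally, $P\le J_0-F\le2$. □

Fix a state. Let $\theta=x+RZ/\sqrt d$ and $\Gamma=\rho^{-1/2}\|g\|_{(k)}$. By Lemma 3, Eq. 3 and $M_*\ge1$,

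$$\Pr(\theta\notin\Omega)\le\exp\Big(-\frac{P^2d}{2MG^2}\Big)\le\exp\Big(-\frac{\delta^2d}{128G^2}\Big)\le e^{-\ell}. \tag{13}$$

Combine this with Lemma 1 and Eq. 4. Except with probability $(2d+1)e^{-\ell}$,

$$\theta\in\Omega\qquad\text{and}\qquad\|\nabla J(\theta)\|_2\le\max\{\varepsilon,\ \Gamma+\varepsilon/32\}. \tag{14}$$

### B.3 Success of the scan

**Lemma 4.** *A scan called at a state with $\Gamma\ge\varepsilon/2$ fails with probability at most $e^{-\ell}$.*

*Proof.* **The average curvature is small.** We always have $\|\nabla J\|_2^2\le d$. So Eq. 14 gives

$$\mathbb E\|\nabla J(\theta)\|_2^2\le4\Gamma^2+d(2d+1)e^{-\ell}\le5\Gamma^2 .$$

Gaussian integration by parts gives $\sqrt{M/d}\,h_j=\mathbb E[Z_j\,\partial_jJ(\theta)]$. By Cauchy–Schwarz, $(M/d)\sum_jh_j^2\le5\Gamma^2$, and hence

$$\frac1d\sum_j|h_j|\le\frac{3\Gamma}R. \tag{15}$$

A scan is called only if $P<\delta R/4$ or $\partial_MF>P/(8M)$. In the first case $P\le\Gamma R$. In the second case, Eqs. 2 and 15 give $P/(8M)\le3\Gamma/(2R)$. In both cases,

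$$P\le12\,\Gamma R. \tag{16}$$

**Some type is accepted often.** The coordinates with $|g_j|\ge\Gamma/\sqrt{2K}$ have total energy at least $\rho\Gamma^2-k\Gamma^2/(2K)=\rho\Gamma^2/2$. Assign to each of them the powers of two determined by

$$\mu\le|g_j|<2\mu,\qquad\gamma\le\max\{\mu,|h_j|\}<2\gamma .$$

Then $\mu\ge\Gamma/(3\sqrt K)\ge\delta/6$, so $(\mu,\gamma)$ is a type. A trial of this type accepts whenever it draws $j$. By the pigeonhole principle, some type with $\mu\ge\Gamma/(3\sqrt K)$ has acceptance probability at least

$$\frac{\rho\Gamma^2}{C\ell^2\mu^2d}. \tag{17}$$

**Trials of this type are cheap.** A trial costs at most $C\ell/\mu^2$. If $\gamma>\mu$, it reaches its third step only when $|h_j|\ge\gamma/2$. By Eq. 15, this has probability at most $6\Gamma/(R\gamma)$. So, whether or not $\gamma=\mu$, the mean cost of a trial is also at most

$$\frac{C\ell}\gamma\Big(\frac1\gamma+\frac\Gamma{R\mu^2}\Big).$$

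Using $\gamma\ge\mu\ge\Gamma/(3\sqrt K)$, then $R\le\sqrt K$, and then Eq. 16,

$$\frac1\gamma+\frac\Gamma{R\mu^2}\le\frac{3\sqrt K}\Gamma+\frac{9K}{R\Gamma}\le\frac{12K}{R\Gamma}\le\frac{144K}P .$$

Together, the two cost bounds give a mean cost of at most $C\ell K\mu^{-2}\min\{1,w/P\}$.

By Wald's identity and Eq. 17, the expected cost until the first acceptance is at most

$$\frac{C\ell^3dK}{\rho\Gamma^2}\min\{1,w/P\}\le\frac B2\min\{1,w/P\},$$

provided $C_1$ is large enough. By Markov's inequality, each attempt of this type succeeds with probability at least $1/2$. All $\lceil2\ell\rceil$ attempts fail with probability at most $e^{-\ell}$. □

### B.4 Cost and correctness

Consider the potential $\log(PM)$. It starts at $\log(\delta^4/128)$ and never exceeds $\log(3K)$, so its range has length at most $C\ell$. Both kinds of step increase it:

- Growth multiplies $PM$ by at least $1+\alpha/4$, and $\alpha\ge\delta/(4K^{3/2})$.
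- Descent multiplies $PM$ by $1+w/P$, and $w/P\ge\delta^2/C$.

There are therefore at most $C\ell(K^{3/2}/\delta+\delta^{-2})$ iterations. Each estimate of $\partial_MF$ has tolerance at least $\delta/(64\sqrt K)$ and costs at most $C\ell K/\delta^2$. Together these estimates cost at most $C\ell^2K^4/\varepsilon^4$.

Because types are tried in order of gain, a scan that ends with gain $w$ costs at most

$$C\ell^3B\min\{1,w/P\}\le2C\ell^3B\log(1+w/P).$$

The logarithm is the increase in the potential. All successful scans together therefore cost at most $C\ell^4B$. There is at most one failed scan, and it costs at most $C\ell^3B$. Line 1 costs at most $C\ell d/\delta^2$. Lines 1 and 2 thus stay within Eq. 6 on every run of the clipped version.

By Lemma 4 and a union bound over the iterations, we may assume that a scan fails only when $\Gamma<\varepsilon/2$. In that case Eq. 14 shows that the returned point is an $\varepsilon$-solution. A return in line 1 is correct by Eq. 4.

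If line 3 is reached, then $\sqrt K\le R\le R_*$ and Eq. 13 holds. Proposition 1 applies with $\kappa=1$. It gives an $\varepsilon$-solution after a further $O\big(\ell^2(dK/\varepsilon^2+G^2K^{5/2}/\varepsilon^5)\big)$ queries. □

## C PROOF OF THEOREM 3

Ai et al. (2026) couple a product state to its single-site excitations to bound the cost of one gate decision. We use a measurement of the same kind, with a well that confines every admissible output. The information argument is modeled on the adaptive-sensing bound of Arias-Castro et al. (2013).

### C.1 The circuits

Let $r=\lfloor K/2\rfloor$. Since $\rho\le1/2$, we have $r\ge k$ and $r\ge K/4$. The family is indexed by vectors $\omega\in\mathbb R^d$ with $\|\omega\|_2\le1$ and support $S$ of size at most $r$.

Prepare $\bigotimes_jR_y(\theta_j)|0\rangle$. Let $|\omega\rangle=\sum_j\omega_j|e_j\rangle$, where $e_j$ is the bit string with a single one in position $j$. Put

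$$A=-\frac\varepsilon4\Big(|0\rangle\langle0|+10|0\rangle\langle\omega|+10|\omega\rangle\langle0|\Big).$$

For $\varepsilon\le1/275$ we have $\|A\|\le0.01$. Measure with effects $(I\pm A)/2$. A fixed unitary followed by a Pauli-$Z$ measurement of one ancilla realizes this.

Write $\tau_j=\tan(\theta_j/2)$, $W=\prod_j(1+\tau_j^2)^{-1}$ and $z(\theta)=W\tau$. Both $W$ and $z$ extend continuously to all $\theta$, and $\|z\|_2\le\|\tau\|_2/(1+\|\tau\|_2^2)\le1/2$. The readout has mean $E=-\varepsilon\phi/4$, where

$$\phi=W+20\langle\omega,z\rangle,\qquad\partial_j\phi=-\tau_j\phi+10W(1+\tau_j^2)\omega_j. \tag{18}$$

Each of the two losses is a function of $\phi$ whose derivative lies in $[-1.01\,\varepsilon/8,\,-0.99\,\varepsilon/8]$.

**Sparsity.** By Eq. 18,

$$\|(\nabla\phi)_{S^c}\|_2=|\phi|\,\|\tau_{S^c}\|_2\le\frac{1+20\|\tau_S\|_2}{1+\|\tau_S\|_2^2}\cdot\frac{\|\tau_{S^c}\|_2}{1+\|\tau_{S^c}\|_2^2}\le\frac{11}2 .$$

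By continuity, $\|(\nabla J)_{S^c}\|_2\le\varepsilon/\sqrt2$ everywhere. Wherever $\|\nabla J\|_2>\varepsilon$, the set $S$ thus carries at least half of the gradient energy. The top $k$ coordinates then carry a fraction at least $k/(2r)\ge\rho$, so Assumption 1 holds. Eq. 18 also gives $\|\nabla\phi\|_2\le21+10$, so $G=1$ is valid.

**Admissible outputs reveal $\omega$.** Suppose that $\|\omega\|_2^2\ge0.9$ and that $\theta$ satisfies both conditions of the theorem. We claim

$$\langle\omega,z(\theta)\rangle>1/2000. \tag{19}$$

Since $\phi(0)=1$, the condition on the loss gives $\phi(\theta)\ge0.99$. If Eq. 19 failed, we would have $W\ge0.98$ and $\phi\le1.01$. Then $1+\|\tau\|_2^2\le1/W$ gives $\|\tau\|_2\le1/7$. By Eq. 18,

$$\|\nabla\phi\|_2\ge9.8\sqrt{0.9}-1.01/7>9 .$$

This implies $\|\nabla J\|_2>\varepsilon$, a contradiction.

### C.2 The information bound

Take $r$ disjoint blocks of $m=\lfloor d/r\rfloor\ge d/(2r)$ coordinates. Independently, leave each block empty with probability $1/40$, and otherwise select one of its coordinates uniformly. Set $\omega_i=r^{-1/2}$ on the selected coordinates and $\omega_i=0$ elsewhere.

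By Markov's inequality, $\|\omega\|_2^2\ge0.9$ with probability at least $3/4$. So $\hat z=z(\hat\theta)$ satisfies Eq. 19 with probability at least $1/2$.

Let $\mathbb P$ be the law of the transcript, including the algorithm's randomness. For a coordinate $i$ in a block, let $\mathbb P_i$ be this law given that $i$ is selected, and let $\mathbb Q_i$ be this law given that the block of $i$ is empty. As measures, $\mathbb P_i\le2m\,\mathbb P$ and $\mathbb Q_i\le40\,\mathbb P$. The previous paragraph gives

$$\frac1{4000}\le\mathbb E\sum_i\omega_i|\hat z_i|\le\frac1{m\sqrt r}\sum_i\mathbb E_{\mathbb P_i}|\hat z_i|. \tag{20}$$

With the other blocks fixed, selecting $i$ changes the mean of a shot at $\theta$ by $5\varepsilon|z_i(\theta)|/\sqrt r$. Two $\pm1$ variables with means $a,a'\in[-1/2,1/2]$ have relative entropy at most $2(a-a')^2$. Pad the algorithm to exactly $N$ shots, taken at $\theta^{(1)},\dots,\theta^{(N)}$. The chain rule and convexity of relative entropy give

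$$\sum_i\mathrm{KL}(\mathbb Q_i\|\mathbb P_i)\le\frac{50\varepsilon^2}r\sum_i\mathbb E_{\mathbb Q_i}\sum_{n=1}^Nz_i(\theta^{(n)})^2\le\frac{500\,\varepsilon^2N}r. \tag{21}$$

The last step uses $\mathbb Q_i\le40\,\mathbb P$ and $\|z\|_2^2\le1/4$.

For densities $f,f'$, write $f-f'=(\sqrt f+\sqrt{f'})(\sqrt f-\sqrt{f'})$ and recall that $\int(\sqrt f-\sqrt{f'})^2\le\mathrm{KL}(f'\|f)$. Cauchy–Schwarz then yields

$$\mathbb E_{\mathbb P_i}|\hat z_i|\le\mathbb E_{\mathbb Q_i}|\hat z_i|+\sqrt{2\big(\mathbb E_{\mathbb P_i}\hat z_i^2+\mathbb E_{\mathbb Q_i}\hat z_i^2\big)\,\mathrm{KL}(\mathbb Q_i\|\mathbb P_i)} . \tag{22}$$

The two domination bounds and $\|\hat z\|_2\le1/2$ give

$$\sum_i\mathbb E_{\mathbb Q_i}|\hat z_i|\le20\sqrt d,\qquad\sum_i2\big(\mathbb E_{\mathbb P_i}\hat z_i^2+\mathbb E_{\mathbb Q_i}\hat z_i^2\big)\le m+20\le21m .$$

Sum Eq. 22 over $i$, apply Cauchy–Schwarz once more, and use Eqs. 20 and 21. This gives

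$$\frac1{4000}\le40\sqrt{\frac rd}+145\,\varepsilon\sqrt{\frac N{dr}} .$$

If $K\le cd$ with $c$ small enough, the first term is at most $1/8000$. Hence $N\ge dr/(C\varepsilon^2)$. Since $r\ge K/4$, the theorem follows after decreasing $c$ if necessary. □
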